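# The Price of Realism: Where Expectations with No Regrets End Up

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an agent who avoids counterfactual dynamic regret come to believe? I answer this question in the quadratic permanent income model, for all updating rules at once. When the agent's models disagree on the level and riskiness of income, there is an explicit constant κ with the following property. Almost surely, either her long-run average regret is at least κ, or her forecasts lock onto her most optimistic or most pessimistic model and her consumption acquires a linear trend. A rule with unbiased forecasts attains κ, so κ is the exact price of realism. If income is risky and i.i.d., the price is positive for every discount factor and every model set. For AR(1) income I find the exact persistence at which it changes sign. Beyond that point the agent can avoid both regret and polarisation, but only by overreacting to income. "Tempered learning", the hypothesis of the existing central limit theorem for consumption, produces regret of order $t^{3/2}$. Polarisation extends to monotone Markov models under a restriction on the timing or speed of updating.

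## 1 Introduction

A theory that gives up rational expectations must still say what agents end up believing. For likelihood-based learning the answer is familiar: beliefs settle on the models that best fit the data (e.g., Molavi [13]). Edhan [7] proposed a different discipline. His agent asks how much higher her value would have been, date by date, had she trusted a given model for one period. She then updates so that the largest cumulative gain, her *counterfactual dynamic regret*, grows sublinearly. In Hall's [10] model he obtains a central limit theorem for consumption, assuming that learning is "tempered". Whether an agent with no regrets can satisfy that assumption is not addressed. Nor is the more basic question of whether her forecasts can be right even on average.

This paper answers both questions without committing to a learning algorithm. It has four results:

1. It computes the least average regret compatible with unbiased forecasts, and shows that any lower regret forces the agent to one of her two extreme models (Theorems 1 and 2).
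2. It finds the income persistence at which this price vanishes, and shows that overreaction is then the only alternative to polarisation (Theorem 3).
3. It shows that tempered learning and no regret exclude each other whenever permanent income is risky (Theorem 4).
4. It extends polarisation to models that disagree on the dynamics of income (Theorem 5).

Counterfactual regret scores a model by the value it promises, so some pull towards flattering models is to be expected. The issue is whether the pull can be resisted. With quadratic utility, optimism is flattering below the bliss point and pessimism above it. The gains that make up the regret are unbounded and take both signs, and the agent steers them through her borrowing. She might hope to make them cancel, and sometimes she can. I settle the matter with an exact identity for the regret and an escape lemma for controlled random walks.

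The closest economic work concerns chosen beliefs. Brunnermeier and Parker [3] obtain overoptimistic consumers by maximising anticipatory utility, and Caplin and Leahy [4] develop a related theory of wishful thinking. Bernheim et al. [2] and Liu [12] study convergence to pure worldviews when preferences are chosen. These papers characterise optimal or equilibrium choices. Here beliefs need only satisfy an asymptotic inequality.

In online learning, Arora et al. [1] construct an adaptive adversary against which small external regret forces low payoffs. Easley, Kolumbus and Tardos [6] show that low regret does not guarantee survival in asset markets. Muthukumar, Phade and Sahai [14] use martingale fluctuations to rule out convergence of a class of no-regret algorithms in games, and Theorem 4 is in that spirit. In the present paper there is no opponent, and the conflict has an exact threshold. From [7] I use only definitions. Its regret bounds require counterfactual values to be equicontinuous uniformly in the choice variable, which fails when debt is unbounded.

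## 2 Framework

### 2.1 The Consumer

The consumer has period utility $-(c-\bar c)^2$, discounts by $\beta\in(0,1)$, and faces the gross interest rate $1/\beta$. Write $\alpha=1-\beta$, and measure consumption and income from the bliss point, so that $\bar c=0$. Debt starts at a given $b_1$ and obeys

$$c_t+b_t=\beta b_{t+1}+y_t. \tag{1}$$

Income lies in a compact set $Y\subset\mathbb R$. A *model* $\theta\in\Theta$ is a transition kernel $Q_\theta$ on $Y$, and a *belief* $\lambda\in\Delta(\Theta)$ induces the kernel $Q_\lambda=\int Q_\theta\,\lambda(d\theta)$. Models are identified with point beliefs. Let $m_\lambda(y)$ and $v_\lambda(y)$ be the mean and variance of $Q_\lambda(\cdot|y)$, and put $\operatorname{Var}_\lambda g=Q_\lambda (g^2)-(Q_\lambda g)^2$.

Under anticipated utility (Kreps [11]), the counterfactual value and the value of [7] are

$$
\begin{aligned}
U_\theta(b,b_+,y,\lambda)&=-(y-b+\beta b_+)^2+\beta\int V(b_+,y_+,\lambda)\,Q_\theta(dy_+|y),\\
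V(b,y,\lambda)&=\max_{b_+}\int U_\theta(b,b_+,y,\lambda)\,\lambda(d\theta).
\end{aligned}\tag{2}
$$

As in [7], Ponzi schemes are excluded by solving (1) forward. This selects the standard solution, verified in Appendix A.1:

$$V(b,y,\lambda)=-\alpha\,(P_\lambda(y)-b)^2-K_\lambda(y),\qquad c=\alpha\,(P_\lambda(y)-b). \tag{3}$$

The perceived present value of income $P_\lambda$ and cost of risk $K_\lambda$ are the bounded solutions of

$$P_\lambda(y)=y+\beta Q_\lambda P_\lambda(y),\qquad K_\lambda=\alpha\beta\operatorname{Var}_\lambda P_\lambda+\beta Q_\lambda K_\lambda .$$

### 2.2 Regret

Let $(\mathcal F_t)$ be the filtration of the economy and $E_t$ the true conditional expectation. A *rule* is any adapted sequence of beliefs $(\lambda_t)$. It may randomise, use current income, and use knowledge of the true process. Consumption follows (3) with $\lambda=\lambda_t$. The counterfactual dynamic regret is

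$$R_t=\sup_{\theta\in\Theta}\sum_{s=1}^t r_s(\theta),\qquad r_s(\theta)=\max_{b_+}U_\theta(b_s,b_+,y_s,\lambda_s)-V(b_s,y_s,\lambda_s). \tag{4}$$

Write $m_t=m_{\lambda_t}(y_t)$ for the agent's forecast. On a given sample path she has *no regrets* if $\limsup R_t/t\le0$. She is *realistic* if $\frac1t\sum_{s\le t}(m_s-y_{s+1})\to0$.

### 2.3 Technical Assumptions

The following assumptions hold everywhere except in Section 4.3.

**(A1)** $\Theta$ is compact metric. The law $Q_\theta(\cdot|y)$ is weakly continuous in $\theta$ and does not depend on $y$.

**(A2)** True income $y_t$ is a Lipschitz function of a stationary $(\mathcal F_t)$-Markov process $u_t$ on a compact metric space. Its transition operator $T$ satisfies $\operatorname{Lip}(T^jg)\le a_j\operatorname{Lip}(g)$ for all Lipschitz $g$, where $\sum_j a_j<\infty$.

**(A3)** The true mean $\mu=Ey_t$ lies strictly between $\underline m=\min_\theta m_\theta$ and $\overline m=\max_\theta m_\theta$.

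Assumption (A2) implies ergodicity. It covers i.i.d. income, irreducible aperiodic finite chains, and stable linear hidden-factor processes with bounded shocks. The truth need not be one of the agent's models.

I use Gordin's [8] decomposition. Put

$$e_t=y_t-\mu,\qquad h_t=\sum_{j\ge1}E_te_{t+j},\qquad \epsilon_{t+1}=e_{t+1}+h_{t+1}-h_t. \tag{5}$$

Then $h_t$ is a centred Lipschitz function of $u_t$, and the $\epsilon_t$ are bounded stationary ergodic martingale differences. The long-run variance of income is $\sigma^2=E\epsilon_t^2$.

**Remark 1.** Models that share a known persistence reduce to (A1). Suppose they all assert $y_{t+1}=\rho y_t+\xi_{t+1}$ with $|\rho|<1$, and differ on the law of the i.i.d. shock. Then (1) also holds with income $\xi_t/(1-\beta\rho)$ and debt $b_t-\rho y_{t-1}/(1-\beta\rho)$.

## 3 The Price of Realism

Say that the agent *polarises* if, for some $m^*\in\{\underline m,\overline m\}$,

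$$\sum_{s\le t}|m_s-m^*|=O(\log t).$$

Constants in $O(\cdot)$ may depend on the sample path. A polarised agent is not realistic. By (13) below, her consumption is

$$c_t=(1-\beta)\sum_{s\le t}(y_s-m^*)+O(\log t). \tag{6}$$

Thus $c_t/t\to(1-\beta)(\mu-m^*)\neq0$, and her period utility falls like $-t^2$.

Let $k=(1+\beta^2)/(1-\beta)$ and define

$$
\begin{aligned}
\phi(\lambda,h)&=k(m_\lambda-\mu)^2-2h(m_\lambda-\mu)+v_\lambda,\qquad \Phi(h)=\min_\lambda\phi(\lambda,h),\\
\Psi(\zeta)&=\max_\theta\big[-2\zeta(m_\theta-\mu)-\beta(m_\theta-\mu)^2-v_\theta\big].
\end{aligned}\tag{7}
$$

The *price of realism* is

$$\kappa=\beta(1-\beta)\Big(\sigma^2+\max_{\ell\in\mathbb R}E\,\Phi(h_1+\ell)+\min_{\zeta\in\mathbb R}\Psi(\zeta)\Big). \tag{8}$$

Appendix A shows that both extrema are attained.

**Theorem 1.** *Under every rule, almost surely, either $\limsup R_t/t\ge\kappa$ or the agent polarises.*

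The constant cannot be improved, and both poles occur.

**Theorem 2.**

*(i) There is a rule under which, almost surely, the agent is realistic and $R_t/t\to\kappa$.*

*(ii) For each $m^*\in\{\underline m,\overline m\}$ there is a rule with $m_t\equiv m^*$ and $R_t/t\to0$ almost surely.*

An agent can therefore be realistic and have no regrets if and only if $\kappa\le0$. The sign of $\kappa$ can often be found without knowing her models.

Call $\Theta$ a *wide homoskedastic set* if all models have the same variance, their means fill $[\underline m,\overline m]$, and this interval contains $\mu+h_1/k$ almost surely.

**Proposition 1.** *For every model set,*

$$\kappa\ge\beta(1-\beta)\Big(\sigma^2-\frac{1-\beta}{1-\beta+2\beta^2}\,Eh_1^2\Big). \tag{9}$$

*For a wide homoskedastic set,*

$$\kappa=\beta(1-\beta)\Big(\sigma^2-\frac{1-\beta}{1+\beta^2}\,Eh_1^2\Big). \tag{10}$$

For i.i.d. income $h_1=0$, so $\kappa\ge\beta(1-\beta)\operatorname{Var}(y_1)$. Letting $\beta\to1$ in (9) gives the second part of the following corollary.

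**Corollary 1.** *If income is i.i.d. and non-degenerate, then under every rule an agent with no regrets almost surely polarises, even if the true model is in $\Theta$. The same holds for any income process with $\sigma^2>0$ once $\beta$ exceeds a threshold below one that does not depend on $\Theta$.*

Each of the three terms in (8) has an economic meaning.

**Cost of Stabilisation.** Left alone, wealth wanders by about $\sqrt t$, and one of the extreme models looks attractive for long stretches. To prevent this, the agent must spend after good luck and save after bad luck. Her only instrument is her forecast, so she must turn optimistic above the bliss point and pessimistic below it. In both cases this is the unflattering direction. However gently she does it, it costs $\sigma^2$.

**Gain from Timing.** The term in $\Phi$ measures how much she recovers by moving her forecast with predictable income $h_t$ and by choosing beliefs of low variance. The multiplier $\ell$ enforces realism.

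**Cost of Rival Models.** The term in $\Psi$ is the appeal of the best rival model when her average wealth is $\zeta$. She holds wealth at the level where this appeal is smallest.

A polarised agent avoids the price because she stops stabilising. Her own mistake carries her into the region where that mistake is the most flattering belief.

## 4 Consumption with No Regrets

### 4.1 Persistence and Overreaction

Suppose that $E_te_{t+1}=\rho e_t$, with $0<\rho<1$ and $Ee_t^2>0$.

**Theorem 3.**

*(i) For a wide homoskedastic set, a rule that is almost surely realistic and has no regrets exists if and only if*

$$\rho^2\ge\frac{1+\beta^2}{2-\beta+\beta^2}.$$

*Below this threshold, an agent with no regrets almost surely polarises.*

*(ii) For every model set and every rule, almost surely, an agent who has no regrets and does not polarise satisfies*

$$\limsup_{t\to\infty}\frac{\sum_{s\le t}(m_s-\mu)(y_s-\mu)}{\sum_{s\le t}(y_s-\mu)^2}\ge\frac{1+\rho}{2\rho}>1.$$

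At $\beta=0.96$ the threshold is $\rho\approx0.990$. The ratio in (ii) is the slope in a regression of forecasts on current income. Under rational expectations it tends to $\rho$. Here the agent must at times extrapolate more than one for one over her whole history.

### 4.2 Tempered Learning

Tempered learning in [7] requires $E_t[c_{t+1}]-c_t=o(t^{-1/2})$ outside a logarithmically sparse set of dates. Consumption increments are bounded here, so this requirement, read as a deterministic bound, implies

$$\sum_{s\le t}E\,\big|E_s[c_{s+1}]-c_s\big|=o(\sqrt t). \tag{11}$$

Hall's martingale property is a special case. Let $\sigma_\omega^2$ be the variance of the news about lifetime income, $\omega_{t+1}=(E_{t+1}-E_t)\sum_{j\ge0}\beta^jy_{t+1+j}$.

**Theorem 4.** *If a rule satisfies (11), then, with $G$ standard normal,*

$$\frac{R_t}{t^{3/2}}\ \Longrightarrow\ \frac{2\beta(1-\beta)\sigma_\omega}{\sqrt3}\,\max\{(\overline m-\mu)G,\ (\underline m-\mu)G\}.$$

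*In particular, if $\sigma_\omega>0$, the probability that the agent has no regrets is zero.*

This holds whatever the sign of $\kappa$. In this class of economies, tempered learning is evidence against regret minimisation. When $\kappa>0$, the testable prediction of regret minimisation is the trend in (6).

### 4.3 Models that Disagree on Persistence

I now drop (A1)–(A3) and let the kernels depend on current income. Write $\preceq$ for first-order stochastic dominance at every $y$, and assume the following.

**(M1)** Each $Q_\theta$ maps nondecreasing functions to nondecreasing functions. There are models $\underline\theta,\overline\theta$ with $Q_{\underline\theta}\preceq Q_\theta\preceq Q_{\overline\theta}$ for all $\theta$.

**(M2)** $v_\theta(y)\ge v_0>0$ for all $\theta$ and $y$.

**(M3)** Income $(y_t)_{t\ge0}$ is $(\mathcal F_t)$-Markov with kernel $Q_{\lambda^*}$. Here $\lambda^*=(\lambda^-+\lambda^+)/2$ for beliefs satisfying $Q_{\lambda^-}\preceq Q_{\lambda^+}$ and $\inf_y(m_{\lambda^+}(y)-m_{\lambda^-}(y))>0$.

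For example, take two income levels, and let $p_L,p_H$ be the probabilities of high income after low and high income. The models may be all chains with $\varepsilon\le p_L\le p_H\le1-\varepsilon$. The truth may be any of them for which the two outer inequalities are strict.

Let $\|Q-Q'\|$ be the supremum over $y$ of the total variation distance.

**Theorem 5.** *Assume (M1)–(M3) and one of the following:*

*(a) $Q_{\lambda^*}(\cdot|y)$ does not depend on $y$, and $\lambda_t$ is $\mathcal F_{t-1}$-measurable;*

*(b) $\sum_{s\le t}\|Q_{\lambda_{s+1}}-Q_{\lambda_s}\|=O(t^a)$ almost surely, for some $a\in[0,1/2)$.*

*Then, almost surely, $\limsup R_t/t<\beta(1-\beta)v_0$ implies that $\liminf|c_t|/t>0$ and that, for some $\theta^*\in\{\underline\theta,\overline\theta\}$,*

$$\sum_{s\le t}|m_s-m_{\theta^*}(y_s)|=O(\log t).$$

For i.i.d. income, case (a) covers every rule with the timing of the learning game in [7]. Case (b) allows persistent income and covers rules that revise the kernel with gain $O(1/t)$. I make no claim about faster rules when income is persistent and the models also disagree on its persistence.

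## A Proofs for Section 3

I first derive the regret identity, then prove the escape lemma, and then combine the two. Besides the ergodic theorem and martingale convergence, the appendices use three standard facts [5, 9].

- **Azuma's inequality.** A sum of $n$ martingale differences, each bounded by $B$, exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2nB^2)}$.
- **Bounded increments.** A martingale with uniformly bounded increments almost surely either has a finite limit or has $\limsup=+\infty$ and $\liminf=-\infty$.
- **Invariance principle.** For stationary ergodic martingale differences of variance $s^2<\infty$, the partial sum process scaled by $\sqrt t$ converges weakly to $s$ times a Brownian motion.

Throughout, $f_t=m_t-\mu$, $d_\theta=m_\theta-\mu$ and $d_0=\min(\overline m-\mu,\mu-\underline m)>0$. The convex function $\Psi$ is at least $2d_0|\zeta|$ minus a constant, so it has a minimiser $\zeta^*$.

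### A.1 The Regret Identity

For general kernels, insert (3) into (2). Put $n=Q_\theta P_\lambda(y)-b_+$ and $\delta=(Q_\theta-Q_\lambda)P_\lambda(y)$. Then

$$U_\theta=-c^2-\alpha\beta n^2-\alpha\beta\operatorname{Var}_\theta P_\lambda(y)-\beta Q_\theta K_\lambda(y).$$

The budget constraint reads $c+\beta n=W$, where $W=P_\lambda(y)-b+\beta\delta$. Subject to it, $c^2+\alpha\beta n^2$ has minimum $\alpha W^2$, attained at $c=\alpha W$. Replacing $\theta$ by $\lambda$ gives $\delta=0$ and verifies (3). Subtracting $V$, with $c$ as in (3), gives

$$r(\theta)=-2\beta c\,\delta-\alpha\beta^2\delta^2-\alpha\beta(\operatorname{Var}_\theta P_\lambda-\operatorname{Var}_\lambda P_\lambda)(y)-\beta(Q_\theta-Q_\lambda)K_\lambda(y). \tag{12}$$

Under (A1), $P_\lambda(y)=y+\beta m_\lambda/\alpha$ and $K_\lambda=\beta v_\lambda$. Define wealth $x_t=y_t-b_t+\beta\mu/\alpha$ and adjusted wealth $X_t=x_t+h_t$. By (1), (3) and (5),

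$$c_t=\alpha x_t+\beta f_t,\qquad x_{t+1}=x_t-f_t+e_{t+1},\qquad X_{t+1}=X_t-f_t+\epsilon_{t+1}. \tag{13}$$

Since $\delta=d_\theta-f_t$, equation (12) becomes

$$\frac{r_t(\theta)}{\alpha\beta}=2x_t(f_t-d_\theta)+(k-1)f_t^2+v_{\lambda_t}-\frac{2\beta^2}{\alpha}f_td_\theta-\beta d_\theta^2-v_\theta. \tag{14}$$

**Lemma 1.** *Let $S_t=\sum_{s\le t}(x_s+\beta^2f_s/\alpha)$, and define the martingale $N_t=-2\sum_{s<t}(X_s-f_s)\epsilon_{s+1}$. Then*

$$\frac{R_t}{\alpha\beta}=X_1^2-X_{t+1}^2-N_{t+1}+\sum_{s\le t}\epsilon_{s+1}^2+\sum_{s\le t}\phi(\lambda_s,h_s)+t\,\Psi(S_t/t). \tag{15}$$

*Proof.* Squaring the last equation of (13) gives

$$2x_sf_s=X_s^2-X_{s+1}^2+f_s^2-2h_sf_s+2(X_s-f_s)\epsilon_{s+1}+\epsilon_{s+1}^2.$$

Substitute this into (14), sum over $s$, and maximise over $\theta$. ∎

### A.2 The Escape Lemma

By (15), beating the price requires a large $X_t^2+N_t$. The martingale $N_t$ can be of order $t$ or larger, so it is not an error term. The next lemma shows that the agent still cannot rely on it.

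**Lemma 2.** *Let $B\ge1$ and $0\le a<1/2$. Let $(X_t)$ be adapted, with $X_1$ bounded and $|X_{t+1}-X_t|\le B$. Let $(N_t)$ be a martingale with $N_1=0$ and $|N_{t+1}-N_t|\le B(1+|X_t|)$. Let $w_t\in[1/B,B]$ be random weights, and put*

$$\Sigma_t=\sum_{s<t}w_sX_s,\qquad H_t=\max(1,|X_1|,\dots,|X_t|).$$

*Almost surely, if there are $\eta>0$ and $C<\infty$ such that*

$$\eta\,(t+|\Sigma_t|)\le X_t^2+N_t+Ct^aH_t\quad\text{for all large }t, \tag{16}$$

*then $\liminf|X_t|/t>0$, and so $X_t$ eventually has a constant sign.*

*Proof.* Fix $p\in(0.5,0.55)$ with $p+a<1$. Let $N'$ be the martingale started at zero with increments $(N_{s+1}-N_s)\mathbf 1\{|X_s|\le s^{0.6}\}$.

**Step 1: three almost sure facts.**

(F1) $N_t=o(t^pH_t)$. Indeed, $\sum_s(N_{s+1}-N_s)/(s^pH_s)$ is an $L^2$-bounded martingale, so it converges, and Kronecker's lemma applies.

(F2) For all large $t$, $|N'_j-N'_t|\le t^{0.99}$ whenever $t\le j\le t+t^{0.7}$. The increments in this window are $O(t^{0.6})$. By Azuma's inequality the failure probability is at most $2t^{0.7}\exp(-c\,t^{0.08})$ for some $c>0$, which is summable.

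(F3) $\sum_{s<t}s^{-0.6}(N'_{s+1}-N'_s)$ does not tend to $+\infty$, because it is a martingale with bounded increments.

Fix a path satisfying (F1)–(F3) and (16), and assume without loss that $\eta\le1$.

**Step 2: $H_t/t^p$ is unbounded.** Suppose it is bounded. Then $N-N'$ is eventually constant and $t^aH_t=o(t)$. By (16) and (F1), $\Sigma_t=O(t^{1.1})$.

Take $t$ large. If $X_j^2>\eta t/2$ for every $j\in[t,t+t^{0.7}]$, then $X$ has constant sign on this window. So $\Sigma$ moves by at least a constant times $t^{1.2}$, which is impossible. Hence some $j$ in the window has $X_j^2\le\eta t/2$, and (16) gives $N_j\ge\eta t/2-o(t)$.

By (F2), it follows that $N'_t\ge\eta t/3$ for all large $t$. Summation by parts writes the sum in (F3) as

$$(t-1)^{-0.6}N'_t+\sum_{s=2}^{t-1}\big((s-1)^{-0.6}-s^{-0.6}\big)N'_s.$$

This tends to $+\infty$, a contradiction.

**Step 3: a high level doubles in proportional time.** By (16) and (F1) there is a $t_0$ such that

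$$\eta|\Sigma_t|\le X_t^2+t^pH_t\qquad(t\ge t_0). \tag{17}$$

Set $\gamma=\sqrt\eta/(8B)$ and $L=6B/(\eta\gamma)$. Call a date $\tau$ *high* if $|X_\tau|=H_\tau$ and $\tau^p\le\gamma^2H_\tau$. By Step 2 there are arbitrarily late high dates. Take one with $\tau>t_0$, so late that $H=H_\tau$ satisfies

$$\gamma H>\max(B,|X_{t_0}|),\qquad (LH)^p\le\gamma^2H.$$

Every later high date satisfies these conditions too. By the symmetry of (17), assume $X_\tau=H$.

Let $i$ be the last date before $\tau$ with $X_i\le\gamma H$. Then $i\ge t_0$ and $0<X_i\le\gamma H$, so (17) gives $\eta|\Sigma_i|\le2\gamma^2H^2$. The process is positive on $[i,\tau]$. It is at least $H/2$ on the $\lfloor H/(2B)\rfloor\ge H/(4B)$ dates preceding $\tau$. Therefore

$$\eta\Sigma_\tau\ge\frac{\eta H^2}{8B^2}-2\gamma^2H^2=6\gamma^2H^2.$$

Let $\tau'\le\infty$ be the first date after $\tau$ with $|X_{\tau'}|\ge2H$. Let $I$ be the set of dates $t$ with $\tau\le t<\tau'$ and $t\le\tau+LH$. For $t\le\tau+LH$ we have $t^p\le2\gamma^2H$, so $t^pH_t\le4\gamma^2H^2$ on $I$.

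Suppose $t\in I$ and $X$ is positive on $[\tau,t]$. Then $\Sigma_t\ge\Sigma_\tau$, and (17) gives $X_t^2\ge2\gamma^2H^2$. So $X_t\ge\gamma H>B$, and $X_{t+1}>0$. By induction, $X_t\ge\gamma H$ throughout $I$.

For $t\in I$, inequality (17) now yields

$$\eta(t-\tau)\gamma H/B\le\eta\Sigma_t\le5H^2,$$

that is, $t-\tau\le\frac56LH$. Hence $\tau+\lfloor LH\rfloor\notin I$, and so $\tau'\le\tau+LH$. The date $\tau'$ is again high, since $(\tau')^p\le2\gamma^2H\le\gamma^2H_{\tau'}$.

**Step 4: iteration.** Step 3 produces high dates $\tau_0<\tau_1<\cdots$ whose levels at least double. Thus $\tau_{n+1}\le\tau_0+2LH_{\tau_n}$. For $\tau_n\le t<\tau_{n+1}$,

$$|X_t|\ge\gamma H_{\tau_n}\ge\gamma(t-\tau_0)/(2L).\qquad∎$$

### A.3 Proof of Theorem 1

I prove a stronger statement, which is also needed for Theorem 3.

**Proposition 2.** *Fix a rule and $\ell\in\mathbb R$. Almost surely, either the agent polarises or*

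$$\limsup_{t\to\infty}\frac1t\Big[\frac{R_t}{\alpha\beta}-\sum_{s\le t}\phi(\lambda_s,h_s+\ell)\Big]\ge\sigma^2+\Psi(\zeta^*). \tag{18}$$

*Proof.* We have $\phi(\lambda_s,h_s)=\phi(\lambda_s,h_s+\ell)+2\ell f_s$. By (13) and the ergodic theorem,

$$\sum_{s\le t}f_s=-X_{t+1}+o(t),\qquad \sum_{s\le t}\epsilon_{s+1}^2=\sigma^2t+o(t).$$

If (18) fails, then (15) gives an $\eta_0>0$ such that, for large $t$,

$$t\big[\eta_0+\Psi(S_t/t)-\Psi(\zeta^*)\big]\le X_{t+1}^2+N_{t+1}+2|\ell|H_{t+1}.$$

Since $\Psi$ grows at least linearly, $\eta_0+\Psi(\zeta)-\Psi(\zeta^*)\ge\eta_1(1+|\zeta|)$ for some $\eta_1>0$. With $w_s=1$ we also have $S_t-\Sigma_{t+1}=O(t)$. So (16) holds with $a=0$, and Lemma 2 applies.

Suppose $\liminf X_t/t>0$. The negative case is symmetric and leads to $\overline m$. For a model $\theta$ with mean $\underline m$, equation (14) gives

$$r_s(\theta)=2\alpha\beta X_s(m_s-\underline m)+O(1).$$

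Since $\phi$ is bounded along the path and (18) fails, $R_t/t$ is bounded above. Thus $\sum_{s\le t}s\,(m_s-\underline m)=O(t)$. The terms are nonnegative, so each block $2^j\le s<2^{j+1}$ contributes $O(1)$ to $\sum(m_s-\underline m)$. Up to date $t$, that sum is therefore $O(\log t)$. ∎

Theorem 1 follows from $\phi\ge\Phi$ and the ergodic theorem, with $\ell$ the maximiser in (8), which is constructed next.

### A.4 Proof of Theorem 2

**The target forecast.** For $f\in[\underline m-\mu,\overline m-\mu]$ let

$$g(f)=\min\{kf^2+v_\lambda:\ m_\lambda=\mu+f\}.$$

The pair $(m_\lambda-\mu,\ v_\lambda+(m_\lambda-\mu)^2)$ is affine and continuous in $\lambda$, so its range is compact and convex. The function $g(f)-(k-1)f^2$ is the lower boundary of this range, and is therefore convex and continuous.

Since $k>1$, $g$ is strongly convex. So $g(f)-2hf$ has a unique minimiser $F(h)$, which is Lipschitz in $h$ and tends to the endpoints of the interval as $h\to\pm\infty$. Choose $\ell^*$ with $EF(h_1+\ell^*)=0$, and put $F_t=F(h_t+\ell^*)$. For every $\ell$,

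$$E\Phi(h_1+\ell)\le E[g(F_1)-2h_1F_1]=E\Phi(h_1+\ell^*).$$

Thus $\ell^*$ attains the maximum in (8).

**The target wealth.** Put $\chi_t=t^{-1/10}$ and $\xi_{t+1}=e_{t+1}-(1-\chi_t)F_t$. Define $Z_1=0$ and

$$Z_{t+1}=(1-t^{-1/4})Z_t+\xi_{t+1}.$$

Both $e_t$ and $F_t$ are centred Lipschitz functions of $u_t$. As in (5), each is a bounded martingale difference plus a bounded telescoping term. Apply Azuma's inequality and Borel–Cantelli to each, and sum by parts against the monotone weights $1-\chi_t$. This gives an almost surely finite $C$ with

$$\Big|\sum_{s=i+1}^j\xi_s\Big|\le C\sqrt{j-i}\,\log j\qquad(1\le i<j). \tag{19}$$

Suppose $Z_t>t^{1/8}$. Let $i<t$ be the last date with $Z_i\le t^{1/8}$, and let $n=t-i-1$. For $i<s<t$ we have $s^{-1/4}Z_s\ge t^{-1/8}$, so

$$Z_t\le t^{1/8}+O(1)+C\sqrt n\log t-nt^{-1/8}.$$

Maximising over $n$, and arguing in the same way for $-Z$, gives $Z_t=O(t^{1/8}\log^2t)$. Moreover, by (19),

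$$\sum_{s\le t}s^{-1/4}Z_s=\sum_{s\le t}\xi_{s+1}-Z_{t+1}=O(\sqrt t\log t).$$

Summation by parts then gives $\sum_{s\le t}Z_s=O(t^{3/4}\log t)$.

**The rule.** Let $D_t=x_t-\zeta^*-Z_t$, and let $\Pi_t$ be the projection onto $[-d_0\chi_t,d_0\chi_t]$. Set

$$f_t=(1-\chi_t)F_t+\Pi_t(D_t+t^{-1/4}Z_t).$$

This is feasible, being a convex combination of $F_t$ and a point of $[-d_0,d_0]$. Let $\lambda_t$ be a measurably selected belief attaining $g(f_t)$. By (13),

$$D_{t+1}=D_t+t^{-1/4}Z_t-\Pi_t(D_t+t^{-1/4}Z_t).$$

Since $t^{-1/4}Z_t=o(\chi_t)$, eventually $|D_{t+1}|\le(|D_t|-d_0\chi_t/2)^+$. As $\sum\chi_t=\infty$, eventually $D_t=0$.

It follows that $f_t-F_t\to0$, so the agent is realistic. Also $S_t/t\to\zeta^*$ and $X_t^2=o(t)$, and $N_t=o(t)$ by (F1). By continuity of $g$ and the ergodic theorem,

$$\frac1t\sum_{s\le t}\phi(\lambda_s,h_s)\to E\Phi(h_1+\ell^*).$$

Part (i) now follows from (15).

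**The poles.** Let $\theta_0$ have the least variance among the models with mean $\underline m$, and take $\lambda_t\equiv\theta_0$. By (13), $A_t=\frac1t\sum_{s\le t}c_s\to+\infty$. By (12),

$$0\le R_t/t\le\max_\theta\big[-2\beta A_t(m_\theta-\underline m)+\alpha\beta(v_{\theta_0}-v_\theta)\big].$$

Any limit point of the maximisers has mean $\underline m$, so the right side tends to zero by compactness. The case of $\overline m$ is symmetric. ∎

### A.5 Proof of Proposition 1

Let $\lambda$ be a belief and put $f=m_\lambda-\mu$. Then

$$\int(\beta d_\theta^2+v_\theta)\,d\lambda=v_\lambda+f^2-\alpha\int d_\theta^2\,d\lambda\le v_\lambda+\beta f^2.$$

Averaging over $\theta$ in (7) gives $\Psi(\zeta^*)\ge-2\zeta^*f-v_\lambda-\beta f^2$. Hence

$$\phi(\lambda,h-\zeta^*)+\Psi(\zeta^*)\ge(k-\beta)f^2-2hf\ge-\frac{h^2}{k-\beta}. \tag{20}$$

Taking $\ell=-\zeta^*$ in (8) proves (9).

Now take a wide homoskedastic set with variance $v$. It contains a model with $d_\theta=0$, so $\Psi\ge-v=\Psi(0)$. Also $g(f)=kf^2+v$, so $F(h_1)=h_1/k$ and we may take $\ell^*=0$. Then $E\Phi(h_1)=v-Eh_1^2/k$, which proves (10). ∎

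## B Proofs for Section 4

### B.1 Proof of Theorem 3

Here $h_t=\rho e_t/(1-\rho)$ and $\sigma^2=Ee_1^2\,(1+\rho)/(1-\rho)$. By (10), $\kappa$ has the sign of $1-\rho^2-\rho^2/k$. Part (i) follows from Theorems 1 and 2.

For (ii), apply Proposition 2 with $\ell=-\zeta^*$. If the agent has no regrets and does not polarise, then (18) and the first inequality in (20) give

$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}2h_sf_s\ge\sigma^2.$$

Substitute for $h_s$ and $\sigma^2$, and use $\frac1t\sum_{s\le t} e_s^2\to Ee_1^2$. ∎

### B.2 Proof of Theorem 4

Put $p_t=E_tc_{t+1}-c_t$ and $W_t=x_t+\sum_{j\ge1}\beta^jE_te_{t+j}$. By (13), $x_{t+1}=(x_t-c_t)/\beta+e_{t+1}$, and therefore

$$W_{t+1}=(W_t-c_t)/\beta+\omega_{t+1}.$$

Since $|W_t|/t$ is uniformly bounded, this solves forward to $W_t=\sum_{j\ge0}\beta^jE_tc_{t+j}$. Hence $\alpha W_t-c_t=\sum_{j\ge0}\beta^{j+1}E_tp_{t+j}$, and

$$W_{t+1}-W_t=\omega_{t+1}+\sum_{j\ge0}\beta^jE_tp_{t+j}.$$

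By (11), the last terms up to date $t$ have total expected absolute value at most

$$\sum_{j\ge0}\beta^j\sum_{s\le t+j}E|p_s|=o(\sqrt t).$$

The difference $W_t-x_t$ is bounded. So the invariance principle for $(\omega_t)$ shows that $H_t=O_P(\sqrt t)$, and that $S_t/t^{3/2}$ converges weakly to $\sigma_\omega$ times the integral of a Brownian motion over $[0,1]$. That integral is normal with variance $1/3$.

By (F1), every term of (15) except the last is now $o_P(t^{3/2})$. The last term equals

$$2\max\{-(\overline m-\mu)S_t,\ -(\underline m-\mu)S_t\}+O(t).$$

This gives the limit law. If $\sigma_\omega>0$, the limit is almost surely positive, so $R_t/t\to\infty$ in probability. ∎

### B.3 Proof of Theorem 5

By (M1), $P_\lambda(y)-y=\beta Q_\lambda P_\lambda(y)$ is nondecreasing in $y$. This has two consequences.

- If $Q\succeq Q'$, then $(Q-Q')P_\lambda$ is at least the difference between the conditional means.
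- $\operatorname{Var}_\lambda P_\lambda\ge v_\lambda\ge v_0$, and so $K_\lambda\ge\beta v_0$.

Put $X_t=\mu/\alpha-b_t$, where $\mu$ is mean income in case (a) and $\mu=0$ in case (b). The increments

$$b_{t+1}-b_t=(\alpha P_{\lambda_t}(y_t)-y_t)/\beta$$

are bounded, and $c_t=\alpha X_t+O(1)$. Write $V_t=V(b_t,y_t,\lambda_t)$. For a belief $\lambda$ define

$$\Gamma_t(\lambda)=\int U_\theta(b_t,b_{t+1},y_t,\lambda_t)\,\lambda(d\theta)-V_t.$$

This is affine in $\lambda$, and $R_t\ge\sum_{s\le t}\Gamma_s(\lambda)$. By (2) and (3),

$$\Gamma_t(\lambda)=-2\alpha\beta X_t\,(Q_\lambda-Q_{\lambda_t})P_{\lambda_t}(y_t)+O(1), \tag{21}$$

with a uniform constant. Since $-c_t^2=\alpha V_t+\alpha K_{\lambda_t}(y_t)$, we also have

$$\Gamma_t(\lambda^*)=\alpha K_{\lambda_t}(y_t)+\beta J_t,\qquad J_t=E_tV(b_{t+1},y_{t+1},\lambda_t)-V_t.$$

I claim that, for a martingale $N$ as in Lemma 2,

$$\sum_{s\le t}J_s\ge-\alpha(X_{t+1}^2+N_{t+1})-O(t^aH_{t+1}), \tag{22}$$

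where $a=0$ in case (a).

*Case (a).* Let $\nu$ be the law of income. Put $\bar V(b,\lambda)=\int V(b,y,\lambda)\,\nu(dy)$ and $n_s=\int P_{\lambda_s}d\nu-\mu/\alpha$. By (3),

$$J_s=-\alpha(X_{s+1}^2-X_s^2)+2\alpha n_s(b_{s+1}-b_s)+\big[\bar V(b_s,\lambda_s)-V_s\big].$$

The last two terms are $O(1+|X_s|)$. Both $b_s$ and $\lambda_s$ are $\mathcal F_{s-1}$-measurable. So, given $\mathcal F_{s-1}$, these two terms have means $2\alpha^2n_s^2/\beta\ge0$ and $0$. Centring them defines $-\alpha(N_{s+1}-N_s)$. This proves (22), with the filtration $(\mathcal F_{t-1})$.

*Case (b).* Let

$$\alpha(N_{s+1}-N_s)=V(b_{s+1},y_{s+1},\lambda_s)-E_sV(b_{s+1},y_{s+1},\lambda_s),$$

which is $O(1+|X_s|)$. The functions $P_\lambda$ and $K_\lambda$ are Lipschitz in $Q_\lambda$, by the contractions that define them. Hence

$$V(b_{s+1},y_{s+1},\lambda_s)=V_{s+1}+O\big(H_{s+1}\|Q_{\lambda_{s+1}}-Q_{\lambda_s}\|\big).$$

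The sum of the $J_s$ now telescopes, and $V_{t+1}=-\alpha X_{t+1}^2+O(H_{t+1})$. This proves (22).

*Conclusion.* Let $w_s=(Q_{\lambda^+}-Q_{\lambda^-})P_{\lambda_s}(y_s)$. These weights are bounded, and by (M3) they are bounded away from zero. Evaluate $\sum_s\Gamma_s$ at the two beliefs $(1-\varepsilon)\lambda^*+\varepsilon\lambda^\pm$ and take the larger value. By (21) and (22), for every $\varepsilon\in(0,1]$,

$$\frac{R_t}{\alpha\beta}\ge(v_0-C_0\varepsilon)t+\varepsilon|\Sigma_{t+1}|-X_{t+1}^2-N_{t+1}-O(t^aH_{t+1}),$$

where $C_0$ does not depend on $\varepsilon$. If $\limsup R_t/t<\alpha\beta v_0$, a small $\varepsilon$ yields (16). By Lemma 2, $\liminf|X_t|/t>0$, and so $\liminf|c_t|/t>0$.

If $X_t$ is eventually positive, then (21) gives

$$\Gamma_s(\underline\theta)\ge2\alpha\beta X_s\big(m_s-m_{\underline\theta}(y_s)\big)-O(1).$$

The dyadic argument in Proposition 2 bounds $\sum_{s\le t}(m_s-m_{\underline\theta}(y_s))$ by $O(\log t)$. If $X_t$ is eventually negative, the same argument applies with $\overline\theta$. ∎
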